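# Error estimates uniform in the iteration for the conjugate gradient-boundary element solution of distributed elliptic optimal control problems on polygons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the conjugate gradient-boundary element method with multiple reciprocity (CGM+MRBEM) of Li and Liu for the distributed control of a Helmholtz-type equation. Their error estimate covers one step, taken from a point at which the discrete and continuous iterations agree. We compare the two iterations over their whole length. We assume a Lipschitz polygon, data in $H^m$ with $m\ge l+1$ even, and an injective single layer operator. The method starts from zero and uses discontinuous elements of degree $l$ on a suitably graded mesh, at least $\ln(1/h)$ reciprocity steps, and exact integration. The iterates then differ by $O(h^{l+3/2})$ in $H^1$ and $L^\infty$ and by $O(h^{l+5/2})$ in $L^2$, and their costs differ by $O(h^{2l+3})$. All constants are independent of the iteration number. The $H^1$ and $L^2$ orders are shown to be best possible.

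*Keywords:* Optimal control; Conjugate gradient method; Boundary element method; Multiple reciprocity method; Mesh independence; Global error estimate

## 1. Introduction

When an optimization method is formulated in a function space and then discretized, one would like the discrete iterates to follow the continuous ones with the full accuracy of the discretization, however many steps are taken. For Newton's method this is part of the mesh independence principle of Allgower, Böhmer, Potra and Rheinboldt (see [1]). For the conjugate gradient method (CGM) there are two obstacles. The coefficients are quotients of quantities that tend to zero, and the residual polynomials can amplify a perturbation exponentially in the number of steps.

Earlier work on related questions falls into three groups. Winther (see [15]) proved superlinear convergence of the CGM for compact perturbations of the identity; for mesh independent bounds and refinements see Karátson [8] and Herzog and Sachs [5]. These results compare each iteration with its own limit. Discretization estimates, such as those of Hinze [6] for variational discretization and of Of, Phan and Steinbach [13] for boundary elements in boundary control, compare the two limits. Finally, Finocchio and Krivobokova (see [4]), building on [3], compare perturbed Krylov iterates of equal index. Their bounds involve the condition number of the Krylov space and require a correspondingly small perturbation.

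We consider the problem
$$\min_u J(u,y)=\tfrac12\|y-y_z\|^2_{L^2(\Omega)}+\tfrac\gamma2\|u\|^2_{L^2(\Omega)},\tag{1.1}$$
$$Ly:=\Delta y+k^2y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.\tag{1.2}$$
Here $\gamma>0$, $k\ge0$, and $\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygon with boundary $\Gamma$ and largest interior angle $\omega$. The multiple reciprocity method uses the kernels
$$G_n(x)=-\frac1{2\pi}\sum_{j=0}^n\frac{(-k^2|x|^2)^j}{4^j(j!)^2}\Big(\ln|x|-\sum_{\nu=1}^j\frac1\nu\Big).\tag{1.3}$$
Their limit $G$ is a real fundamental solution of $-L$.

Li and Liu (see [10]) introduced the CGM+MRBEM for (1.1)–(1.2). Let $u^{(i)}$ and $u_h^{(i)}$ be the continuous and discrete iterates. Their main result, [10, Theorem 5.2], bounds $\|u^{(i+1)}-u_h^{(i+1)}\|_{H^1(\Omega)}$ by $Ch^{l+3/2}$ times the $H^{l+1}(\Gamma)$ norms of two fluxes. They also state the orders $l+1$ in $L^2$ and $l+3/2$ in $L^\infty$. The hypothesis is that the controls, gradients and search directions of the two iterations coincide at step $i$. This is in general false once a discretization error has been made, so the estimate cannot be iterated.

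We remove this hypothesis and the assumed regularity of the fluxes. Let $l\ge0$ be an integer, and let $m$ be the smallest even integer with $m\ge l+1$. Our standing assumptions are the following.

**(A1)** $f,y_z\in H^m(\Omega)$.

**(A2)** The single layer operator $V:H^{-1/2}(\Gamma)\to H^{1/2}(\Gamma)$ with kernel $G$ is injective.

**(A3)** The boundary elements are discontinuous piecewise polynomials of degree $l$ on the graded mesh of Section 4.2, whose exponent satisfies $\beta\ge1$ and $\beta>(l+\frac32)\max\{\omega/\pi,\frac12\}$. In (1.3), $n\ge\ln(1/h)$.

**(A4)** Both iterations start from zero, and all integrals are evaluated exactly.

Assumption (A2) expresses the unique solvability of the boundary integral equations, which [10] also needs. The analysis in [10] likewise contains no quadrature error.

Under (A1)–(A4), Theorem 5.1 gives, for small $h$,
$$\sup_{i\ge0}\|u_h^{(i)}-u^{(i)}\|_{H^1(\Omega)}\le Ch^{l+3/2},\qquad \sup_{i\ge0}\|u_h^{(i)}-u^{(i)}\|_{L^2(\Omega)}\le Ch^{l+5/2},$$
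together with uniform estimates in $L^\infty$ and for the cost. Thus the one-step $H^1$ order holds globally, without even a logarithmic loss, and the $L^2$ order rises by $3/2$. No lower bound on the residuals is needed, and either iteration may terminate. Theorem 5.2 shows that both orders are best possible. We know of no earlier estimate for conjugate gradient iterates that has the exact discretization order uniformly in $i$.

The proof splits the boundary element error into two parts. The leading part is not amplified, because the residual polynomials are very small near the accumulation point $\gamma$ of the spectrum. The remainder may be amplified exponentially, but it is of higher order in $h$, and both iterations have converged before it becomes visible.

Section 2 states the optimality system and proves the regularity results we need. Sections 3 and 4 describe the continuous and discrete algorithms. The error estimates and their sharpness are proved in Section 5. Section 6 applies them to the test problem of [10].

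## 2. Optimality system

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and put $Y=H^1(\Omega)\cap L^\infty(\Omega)$ with the sum of the two norms. Constants $C,c>0$ may depend on $\Omega,k,\gamma,l,\beta,f,y_z$. They do not depend on $h$, $n$ or $i$.

By Green's formula, a Dirichlet eigenfunction of $-\Delta$ with eigenvalue $k^2$ would be the single layer potential of its own normal derivative. This contradicts (A2). Hence $L$ with zero boundary values has a compact self-adjoint inverse $S$ on $L^2(\Omega)$. Set
$$A=\gamma+S^2,\qquad F=y_z-Sf,\qquad b=SF.$$
The reduced cost $\hat J(u)=J(u,S(f+u))$ has gradient $Au-b$. The optimality system therefore reduces to $Au^*=b$.

Let $\rho(x)$ be the distance from $x$ to the set of vertices. Define $\mathcal K^j_\alpha$ by the norm $\sum_{|\mu|\le j}\|\rho^{|\mu|-\alpha}D^\mu v\|$. We use Kondrat'ev's theorem (see [2,9]): for $j\ge0$ and $0\le\alpha<\pi/\omega$, the map
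$$\Delta:\mathcal K^{j+2}_{1+\alpha}\cap H^1_0(\Omega)\to\mathcal K^j_{\alpha-1}\tag{2.1}$$
is an isomorphism. By (A3) we can fix $a$ with
$$\max\{\tfrac12,(l+\tfrac32)/\beta\}\le a<\min\{2,\pi/\omega\}.$$
Put $a_0=\min\{a,1\}$ and $a_1=a-a_0\in[0,1)$, and note that $\beta a_0\ge1$. Let $X$ be the space of functions for which
$$\|v\|_X=\|v\|_{\mathcal K^m_{a_1}}+\sum_{j=0}^{m/2}\|L^jv\|$$
is finite. Since $a_1<1$ and $H^1(\Omega)\subset L^p(\Omega)$ for all finite $p$, we have $H^m(\Omega)\subset X$.

**Lemma 2.1.** *The following maps are bounded:*
$$S:L^2\to\mathcal K^2_{1+a_0},\qquad S:\mathcal K^j_{a_1}\to\mathcal K^{j+2}_{1+a}\ \ (j\ge0),\qquad S^m:L^2\to X,\qquad S,A^{-1}:X\to X.$$
*In particular $F\in X$. Moreover,*
$$\|Sz\|_Y\le C(\delta^{-1}\|Sz\|+\delta\|z\|),\qquad z\in L^2(\Omega),\quad 0<\delta\le1.\tag{2.2}$$

**Proof.** The function $y=Sz$ satisfies $\Delta y=z-k^2y$. Since $L^2\subset\mathcal K^0_{a_0-1}$, the first claim follows from (2.1), and $y\in\mathcal K^2_{a_1}$. If $y,z\in\mathcal K^\nu_{a_1}\subset\mathcal K^\nu_{a-1}$, then (2.1) gives $y\in\mathcal K^{\nu+2}_{1+a}\subset\mathcal K^{\nu+2}_{a_1}$. Induction proves the second claim. Together with $LS=I$, these claims give the boundedness of $S^m:L^2\to X$ and $S:X\to X$. For $A^{-1}$ use
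$$A^{-1}=\gamma^{-1}\sum_{\nu<m}(-S^2/\gamma)^\nu+(-S^2/\gamma)^mA^{-1}.$$

The $H^1$ part of (2.2) follows from $\|\nabla y\|^2=k^2\|y\|^2-(z,y)$. The Dirichlet Green function of $1-\delta^2\Delta$ lies between zero and the free-space kernel, whose $L^2$ norm is $C/\delta$. Hence $\|y\|_{L^\infty}\le C\delta^{-1}\|y-\delta^2\Delta y\|$, which gives the $L^\infty$ part. □

The next lemma will convert $L^2$ estimates into $H^1$ estimates in spite of the corner singularities.

**Lemma 2.2.** *For every polynomial $q$, the function $z=q(A)F$ satisfies*
$$\|z\|\le C(\delta^{-2}\|Sz\|+\delta^m\|z\|_X),\qquad0<\delta\le1,\tag{2.3}$$
*with $C$ independent of $q$ and $\delta$.*

**Proof.** Let $P$ be the spectral projection of $S$ for the eigenvalues of modulus less than $\delta^2$. Then $\|(I-P)z\|\le\delta^{-2}\|Sz\|$, and it remains to bound $Pz$.

For $v\in H_0^1(\Omega)$, the eigenfunction expansion gives $\|Pv\|\le C\delta\|v\|_{H^1}$. For $v\in H^1(\Omega)$, the $L^2$ norm of $v$ on the boundary strip of width $\delta$ is at most $C\delta^{1/2}\|v\|_{H^1}$. Splitting $v=\chi v+(1-\chi)v$ with $\chi=\min\{1,\operatorname{dist}(\cdot,\Gamma)/\delta\}$, we obtain
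$$\|Pv\|\le C\delta^{1/2}\|v\|_{H^1},\qquad v\in H^1(\Omega).\tag{2.4}$$

Put $z_j=L^jz$. The function $z$ is a linear combination of the functions $S^\nu f$ and $S^\nu y_z$, $\nu\ge0$. For $j<m/2$, therefore, $z_j\in H^1(\Omega)$, and its trace lies in
$$\mathcal T=\operatorname{span}\{L^\nu f|_\Gamma,\ L^\nu y_z|_\Gamma:\ 0\le\nu<m/2\}.$$
This space is finite-dimensional and independent of $q$. Fix $\rho_0>0$ so small that $\Omega'=\Omega\cap\{\rho>\rho_0\}$ is a Lipschitz domain and that restriction to $\Gamma'=\Gamma\cap\{\rho>\rho_0\}$ is injective on $\mathcal T$. The norms of $H^{1/2}(\Gamma)$ and $L^2(\Gamma')$ are then equivalent on $\mathcal T$.

Let $w=Sz$, so that $z_j=L^{j+1}w$. By Lemma 2.1, $\|w\|_{H^{m+2}(\Omega')}\le C\|z\|_X$. For $j<m/2$, the function $v_j=z_j-Sz_{j+1}$ solves $Lv_j=0$ and has the same trace as $z_j$. The multiplicative trace inequality and interpolation on $\Omega'$ yield
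$$\begin{aligned}\|v_j\|_{H^1(\Omega)}\le C\|z_j\|_{L^2(\Gamma')}&\le C\big(\delta^{-1/2}\|w\|_{H^{2j+2}(\Omega')}+\delta^{1/2}\|w\|_{H^{2j+3}(\Omega')}\big)\\&\le C\delta^{-2j-5/2}\big(\|w\|+\delta^{m+2}\|z\|_X\big).\end{aligned}$$
By (2.4), $\|Pz_j\|\le\delta^2\|Pz_{j+1}\|+C\delta^{1/2}\|v_j\|_{H^1}$. Iterating, we find
$$\|Pz\|\le\delta^m\|z_{m/2}\|+C\sum_{j<m/2}\delta^{2j+1/2}\|v_j\|_{H^1}\le C(\delta^{-2}\|w\|+\delta^m\|z\|_X).\qquad\square$$

## 3. Conjugate gradient algorithm

We write the algorithm of [10] in terms of the residual $r_i=b-Au^{(i)}$, which is the negative gradient.

**Algorithm 1** (CGM).

*Step 1.* Put $u^{(0)}=0$, $r_0=s^{(0)}=b$ and $i=0$.

*Step 2.* If $r_i=0$, let all later iterates equal $u^{(i)}$. Otherwise compute $\tau_i=\|r_i\|^2/(As^{(i)},s^{(i)})$ and
$$u^{(i+1)}=u^{(i)}+\tau_is^{(i)},\qquad r_{i+1}=r_i-\tau_iAs^{(i)},\qquad s^{(i+1)}=r_{i+1}+\frac{\|r_{i+1}\|^2}{\|r_i\|^2}s^{(i)}.$$
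Increase $i$ by one and repeat Step 2.

The approximation numbers of the embedding $H^1(\Omega)\subset L^2(\Omega)$ are $O(j^{-1/2})$. Hence the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $A$ satisfy
$$\gamma\le\lambda_j\le\gamma+\Lambda/j,\tag{3.1}$$
where $\Lambda$ depends only on $\Omega$ and on a bound for $\|S\|_{L^2\to H^1}$. Put $\kappa=1+\Lambda/\gamma$.

We recall the standard description of the CGM (see [11]). One has
$$r_i=p_i(A)b,\qquad u^{(i)}=q_i(A)b,\qquad p_i(t)=1-tq_i(t).$$
Up to the first index $i_0$ with $r_{i_0}=0$, if there is one, $p_i$ has degree $i$. Its zeros are the Ritz values of $A$ on $\operatorname{span}\{b,\dots,A^{i-1}b\}$. For $i>i_0$ we define $p_i(t)=p_{i_0}(t)(1-t/\gamma)^{i-i_0}$ and $q_i=(1-p_i)/t$, which preserves the formulas above. Galerkin orthogonality and minimality in the energy norm give, for all $i$,
$$(r_i,q(A)b)=0\quad(\deg q<i),\qquad\|r_i\|\le\sqrt\kappa\,\|p(A)b\|\quad(\deg p\le i,\ p(0)=1).\tag{3.2}$$
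By the min–max principle and (3.1), $p_i$ belongs to the class
$$\mathcal P_i=\Big\{\prod_{j=1}^i(1-t/t_j):\ \gamma\le t_j\le\gamma+\Lambda/j\Big\}.$$

**Lemma 3.1.** *For every $\theta\in(0,1)$ and all $i\ge0$,*
$$\|r_i\|+\|p_i(A)F\|\le C_\theta\theta^i,\tag{3.3}$$
$$\|p(A)F\|_X\le C_\theta\big(\theta^i+\|p(A)b\|\big)\qquad\text{for all }p\in\mathcal P_i.\tag{3.4}$$
*The constant in (3.3) depends only on $\theta,\gamma,\Lambda$ and a bound for $\|F\|$.*

**Proof.** For $r_i$ we use the classical argument for superlinear convergence (compare [5,15]). The polynomial $\prod_{j\le i}(1-t/\lambda_j)$ vanishes at $\lambda_1,\dots,\lambda_i$ and is bounded by $(\Lambda/\gamma)^i/i!$ on $[\gamma,\lambda_i]$. So (3.2) gives $\|r_i\|\le C_\theta\theta^i$.

Put $s_0=(\gamma\theta/2)^{1/2}$. For $p\in\mathcal P_i$ and complex $s$ with $|s|\le s_0$,
$$|p(\gamma+s^2)|\le\prod_{j\le i}\Big(\frac\Lambda{\gamma j}+\frac\theta2\Big)\le C_\theta\theta^i.\tag{3.5}$$
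Splitting the spectrum of $S$ at $|s|=s_0$ gives $\|p_i(A)F\|\le C_\theta\theta^i\|F\|+s_0^{-1}\|r_i\|$. This proves (3.3).

Let $\Pi$ be the spectral projection of $S$ for $|s|>s_0/2$. Its range is a finite-dimensional subspace of $X$, by Lemma 2.1. Hence
$$\|p(A)\Pi F\|_X=\|S^{-1}\Pi p(A)b\|_X\le C_\theta\|p(A)b\|.$$
The function $F_0=F-\Pi F\in X$ satisfies $\|S^\nu F_0\|_X\le C_\theta(s_0/2)^\nu$. For $\nu\ge m$ this follows from the boundedness of $S^m:L^2\to X$, and for $\nu<m$ from that of $S:X\to X$. Write $p(\gamma+s^2)=\sum c_\nu s^\nu$. Cauchy's inequality and (3.5) give $|c_\nu|\le C_\theta\theta^is_0^{-\nu}$. Summing over $\nu$, we get $\|p(A)F_0\|_X\le C_\theta\theta^i$, and (3.4) follows. □

## 4. Conjugate gradient-boundary element algorithm

### 4.1. MRBEM formulations

Define the potentials
$$Nv(x)=\int_\Omega G(x-\xi)v(\xi)\,d\xi,\qquad\mathcal V\sigma(x)=\int_\Gamma G(x-\xi)\sigma(\xi)\,d\Gamma_\xi,$$
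so that $V\sigma=\mathcal V\sigma|_\Gamma$. A subscript $n$ indicates that $G$ is replaced by $G_n$. We write $\langle\cdot,\cdot\rangle$ for the duality on $\Gamma$, and $\|\cdot\|_{-1/2}$ for the norm of $H^{-1/2}(\Gamma)$.

We use the following standard facts (see [12,14]). The maps $N:L^2(\Omega)\to H^2(\Omega)$ and $\mathcal V:H^{-1/2}(\Gamma)\to H^1(\Omega)$ are bounded. The operator $V$ is symmetric and is the sum of a coercive and a compact operator. By (A2), its Galerkin approximations on asymptotically dense spaces are therefore uniformly stable and quasi-optimal once the spaces are fine enough.

With $\sigma(v)=\partial_{\mathbf n}Sv$, Green's formula reads
$$Sv=-Nv+\mathcal V\sigma(v),\qquad V\sigma(v)=Nv|_\Gamma.\tag{4.1}$$
The volume term is printed with the opposite sign in [10]; we use the sign that corresponds to (1.2).

### 4.2. Conjugate gradient-boundary element algorithm

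Let $1/h$ be an integer, and bisect each side of $\Gamma$. On a half-side of length $\ell$, place nodes at the distances $\ell(jh)^\beta$, $0\le j\le1/h$, from its vertex. This gives $O(1/h)$ elements $K$ of lengths $h_K\le Ch$. Let $\Phi_h$ be the space of functions that are polynomials of degree at most $l$ on each element.

For $v\in L^2(\Omega)$, define $\sigma_h(v)\in\Phi_h$ and $S_hv$ by
$$\langle V_n\sigma_h(v),\phi\rangle=\langle N_nv,\phi\rangle\quad\forall\phi\in\Phi_h,\qquad S_hv=-N_nv+\mathcal V_n\sigma_h(v).\tag{4.2}$$
Put
$$A_h=\gamma+S_h^2,\qquad F_h=y_z-S_hf,\qquad b_h=S_hF_h,\qquad\hat J_h(u)=J(u,S_h(f+u)).$$

**Algorithm 2** (CGM+MRBEM). Run Algorithm 1 with $A_h,b_h$ in place of $A,b$. Each step requires two solutions of (4.2).

We denote the resulting quantities by $u_h^{(i)}$, $r_{i,h}$, $p_{i,h}$ and $q_{i,h}$.

## 5. Global error estimates

We first estimate $E=S_h-S$, using the classical techniques of mesh grading and duality (see [16] and [7]). We then compare a fixed polynomial in $A$ and in $A_h$, and finally the polynomials chosen by the two algorithms.

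Let $\hbar$ be the function equal to $h_K$ on $K$. By construction,
$$\hbar\simeq h(\rho+h^\beta)^{1-1/\beta}\quad\text{on }\Gamma.\tag{5.1}$$
In particular, every element satisfies $h_K\le\frac12\min_K\rho$ or $h_K\le Ch^\beta$. In both cases (5.1) shows that
$$\hbar\ge ch_K\quad\text{at all points of }\Gamma\text{ within distance }h_K\text{ of }K.\tag{5.2}$$
Let $P_h$ be the $L^2(\Gamma)$ projection onto $\Phi_h$, and put $\eta(v)=\|\hbar^{1/2}(I-P_h)\sigma(v)\|_{L^2(\Gamma)}$.

**Lemma 5.1.** *For $\sigma\in L^2(\Gamma)$ and $\phi\in\Phi_h$,*
$$\|(I-P_h)\sigma\|_{-1/2}\le C\|\hbar^{1/2}(I-P_h)\sigma\|_{L^2(\Gamma)},\qquad\|\hbar^{1/2}\phi\|_{L^2(\Gamma)}\le C\|\phi\|_{-1/2}.\tag{5.3}$$
*Moreover, $\sigma(v)\in L^2(\Gamma)$ for $v\in L^2(\Omega)$, and*
$$\eta(v)\le Ch\|v\|,\qquad\eta(v)\le Ch^{j+1/2}\|v\|_{\mathcal K^j_{a_1}}\quad(1\le j\le l+1).\tag{5.4}$$

**Proof.** Erect on each $K$ an isosceles triangle $T_K\subset\Omega$ with a fixed small base angle. These triangles are similar and do not overlap. If $K$ contains no vertex, all values of $\rho$ on $T_K$ are comparable. By scaling,
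$$\inf_{t\in\mathbb R}\|w-t\|_{L^2(K)}\le Ch_K^{1/2}\|\nabla w\|_{L^2(T_K)}.\tag{5.5}$$
Testing $(I-P_h)\sigma$ with $w\in H^1(\Omega)$ and using (5.5) gives the first part of (5.3).

For the second part, extend $\phi|_K$ to $T_K$ as a constant in the normal direction. Multiply it by $h_K$ and by the two barycentric coordinates of the endpoints of $K$, and extend by zero outside the triangles. The resulting $w\in H^1(\Omega)$ satisfies
$$\langle\phi,w\rangle\ge c\|\hbar^{1/2}\phi\|^2_{L^2(\Gamma)},\qquad\|w\|_{H^1}\le C\|\hbar^{1/2}\phi\|_{L^2(\Gamma)},$$
which proves the claim.

For (5.4), write $\sigma=\sigma(v)$ and $\eta_K=h_K^{1/2}\|(I-P_h)\sigma\|_{L^2(K)}$. The trace inequality on dyadic annuli around the vertices gives
$$\|\rho^{1/2-\alpha}w\|_{L^2(\Gamma)}\le C\|w\|_{\mathcal K^1_\alpha}.$$
With Lemma 2.1 this yields, for tangential derivatives along the sides,
$$\|\rho^{1/2-a_0}\sigma\|_{L^2(\Gamma)}\le C\|v\|,\qquad\|\rho^{\nu+1/2-a}\sigma^{(\nu)}\|_{L^2(\Gamma)}\le C\|v\|_{\mathcal K^j_{a_1}}\quad(0\le\nu\le j).$$
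Since $a_0\ge\frac12$, we have $\sigma\in L^2(\Gamma)$.

If $K$ contains a vertex, then $\eta_K\le Ch^{\beta\alpha}\|\rho^{1/2-\alpha}\sigma\|_{L^2(K)}$ for $\alpha=a_0$ and for $\alpha=a$. Recall that $\beta a_0\ge1$ and $\beta a\ge l+\frac32$. On the other elements, (5.5) applied to $\nabla Sv$, polynomial approximation and (5.1) give
$$\eta_K\le Ch_K\|D^2Sv\|_{L^2(T_K)}\le Ch\|\rho^{1-a_0}D^2Sv\|_{L^2(T_K)},$$
$$\eta_K\le Ch_K^{j+1/2}\|\sigma^{(j)}\|_{L^2(K)}\le Ch^{j+1/2}\|\rho^{j+1/2-a}\sigma^{(j)}\|_{L^2(K)}.$$
Summing the squares proves (5.4). □

**Lemma 5.2.** *For small $h$, the operator $S_h$ is well defined and self-adjoint on $L^2(\Omega)$, and $\|S_h\|_{L^2\to Y}\le C$. For $v,w\in X$,*
$$\|Ev\|_Y\le Ch^{l+3/2}\|v\|_X,\qquad\|Ev\|\le Ch^{l+5/2}\|v\|_X,\tag{5.6}$$
$$\|S_hEv\|\le Ch^{l+3}\|v\|_X,\qquad|(Ev,w)|\le Ch^{2l+3}\|v\|_X\|w\|_X.\tag{5.7}$$
*If $S_h^\infty$ denotes the operator (4.2) with kernel $G$, then $\|S_h-S_h^\infty\|_{L^2\to Y}=O(h^p)$ for every $p$.*

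**Proof.** First take the kernel $G$, and put $\psi(v)=\sigma(v)-\sigma_h(v)$. Quasi-optimality and (5.3), with $\phi=P_h\sigma(v)-\sigma_h(v)$, give
$$\|\psi(v)\|_{-1/2}+\|\hbar^{1/2}\psi(v)\|_{L^2(\Gamma)}\le C\eta(v).\tag{5.8}$$
Since $Ev=-\mathcal V\psi(v)$, we have $\|Ev\|_{H^1}\le C\eta(v)$. By (4.1) and Galerkin orthogonality,
$$(Ev,w)=-\langle\psi(v),V\sigma(w)\rangle=-\langle V\psi(v),\psi(w)\rangle.$$
Hence
$$|(Ev,w)|\le C\eta(v)\eta(w),\qquad v,w\in L^2(\Omega).\tag{5.9}$$

Next we show that $\|Ev\|_{L^\infty}\le C\eta(v)$. The function $Ev$ is continuous and has mean zero on each element $K$, so it vanishes at some $x_0\in K$. Let $x\in K$ and $d=h_K$. Write
$$2\pi G(x)=-\ln\max\{|x|,d\}+\ln^+(d/|x|)+G^\flat(x),$$
where $G^\flat\in C^1$ does not depend on $d$, and insert this into $Ev(x)-Ev(x_0)$. The function
$$\xi\mapsto\ln\max\{|x-\xi|,d\}-\ln\max\{|x_0-\xi|,d\}$$
is bounded by $\ln2$, and its gradient is bounded by $Cd/(d+|x-\xi|)^2$. So it is bounded in $H^1(\Omega)$, and the first and third terms contribute at most $C\|\psi(v)\|_{-1/2}$. The kernels from the second term are supported within distance $d$ of $K$ and have $L^2(\Gamma)$ norm at most $Cd^{1/2}$. By (5.2) they contribute at most $C\|\hbar^{1/2}\psi(v)\|_{L^2(\Gamma)}$. Thus $|Ev|\le C\eta(v)$ on $\Gamma$. Since $\Delta Ev=-k^2Ev$, the maximum principle gives
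$$\|Ev\|_{L^\infty(\Omega)}\le\|Ev\|_{L^\infty(\Gamma)}+C\|Ev\|\le C\eta(v).$$

These bounds, with (2.2) and (5.4), yield $\|S_h\|_{L^2\to Y}\le C$, (5.6), the second part of (5.7), and $\|E\|_{L^2\to L^2}\le Ch^2$. For $w\in L^2$, Lemma 2.1 and (5.4) with $j=1$ give $\eta(Sw)\le Ch^{3/2}\|w\|$. So (5.9) implies $\|SEv\|\le Ch^{l+3}\|v\|_X$. Adding $\|E^2v\|\le Ch^{l+9/2}\|v\|_X$ proves the first part of (5.7).

Now take the kernel $G_n$. On $|x|\le\operatorname{diam}\Omega$, the $C^2$ norm of $G-G_n$ is at most $\epsilon_n=C^n/(n!)^2$. By (A3), $\epsilon_n=O(h^p)$ for every $p$. The operators $N-N_n$ on $L^2(\Omega)$ and $\mathcal V-\mathcal V_n$ on $H^{-1/2}(\Gamma)$ map into $C^1(\overline\Omega)$ with norms $O(\epsilon_n)$. Hence (4.2) remains uniformly stable, and $\sigma_h(v)$ changes by $O(\epsilon_n)\|v\|$ in $H^{-1/2}(\Gamma)$. For $\phi\in\Phi_h$, (5.3) gives
$$\|\mathcal V\phi\|_Y\le C\|\phi\|_{L^2(\Gamma)}\le Ch^{-\beta/2}\|\phi\|_{-1/2}.$$
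This proves the last assertion, and all the estimates carry over. Self-adjointness follows from
$$(S_hv,w)=-(N_nv,w)+\langle V_n\sigma_h(v),\sigma_h(w)\rangle.\qquad\square$$

By Lemma 5.2 we may choose one $\Lambda$ for which (3.1) holds for $A$ and for all $A_h$ with $h$ small. Then $p_{i,h}\in\mathcal P_i$, and (3.2)–(3.3) hold for the discrete quantities, uniformly in $h$.

Let $M\ge1$ bound $\|S\|_{X\to X}$ and all $\|S_h\|_{L^2\to L^2}$. For a polynomial $q$ with $q(\gamma+s^2)=\sum c_\nu s^\nu$, put $[q]=\sum|c_\nu|(2M)^\nu$. This norm is submultiplicative. For $p=\prod_{j\le i}(1-t/t_j)\in\mathcal P_i$ we have
$$(1-p)/t=\sum_{j\le i}t_j^{-1}\prod_{\nu<j}(1-t/t_\nu).$$
Therefore, with $B=2+4M^2/\gamma$,
$$[p]+[(1-p)/t]\le CB^i,\qquad p\in\mathcal P_i.\tag{5.10}$$
Define
$$\mathcal R(q)=q(A_h)F_h-q(A)F,\qquad\mathcal D(q)=q(A_h)b_h-q(A)b.$$
The splitting mentioned in the introduction is the identity
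$$\mathcal D(q)=E\,q(A)F+S_h\mathcal R(q).\tag{5.11}$$

**Lemma 5.3.** *For every polynomial $q$ and every $w\in X$,*
$$\|\mathcal R(q)\|\le C[q]h^{l+5/2},\qquad\|S_h\mathcal R(q)\|\le C[q]h^{l+3},\qquad|(\mathcal D(q),w)|\le C[q]h^{2l+3}\|w\|_X.$$

**Proof.** We have $F_h=F-Ef$ and $S_h^\nu-S^\nu=\sum_{\mu<\nu}S_h^\mu ES^{\nu-1-\mu}$. Hence
$$\mathcal R(q)=\sum_\nu c_\nu\Big(\sum_{\mu<\nu}S_h^\mu ES^{\nu-1-\mu}F-S_h^\nu Ef\Big).$$
The first two estimates follow term by term from (5.6) and (5.7). For $v,w\in X$, the same telescoping identity gives
$$|(S_h^\mu Ev,w)|\le|(Ev,S^\mu w)|+\|Ev\|\,\|(S_h^\mu-S^\mu)w\|\le C(\mu+1)M^\mu h^{2l+3}\|v\|_X\|w\|_X.$$
Apply this to each term of (5.11), and use $(\nu+2)^2\le C2^\nu$. □

We now compare the polynomials chosen by the two algorithms. Put
$$w_i=(q_{i,h}-q_i)(A)b.$$

**Lemma 5.4.** *For small $h$ and all $i\ge0$,*
$$\|w_i\|+\|r_{i,h}-r_i\|\le C(h^{l+5/2}+B^ih^{l+3}).\tag{5.12}$$

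**Proof.** For $p\in\mathcal P_i$, combine (5.11), (5.6), (3.4) with $\theta=\frac12$, Lemma 5.3 and (5.10). This gives
$$\|\mathcal D(p)\|\le Ch^{l+5/2}\big(2^{-i}+\|p(A)b\|\big)+CB^ih^{l+3}.$$
By (3.3) and its discrete version,
$$\|p_i(A)b\|\le C2^{-i},\qquad\|p_{i,h}(A)b\|\le C2^{-i}+\|\mathcal D(p_{i,h})\|.$$
The last term can be absorbed for small $h$, independently of $i$. Thus, for a suitable constant $C_1$,
$$\|\mathcal D(p_i)\|,\ \|\mathcal D(p_{i,h})\|\le d_i:=C_1(2^{-i}h^{l+5/2}+B^ih^{l+3}).$$
It suffices to bound the left side of (5.12) by $C\sum_{j\le i}d_j$.

The definitions, and the discrete version of (3.2) with $p=p_i$, give
$$Aw_i=r_i-r_{i,h}+\mathcal D(p_{i,h}),\qquad\|r_{i,h}\|\le\sqrt\kappa\,(\|r_i\|+d_i).\tag{5.13}$$
If $\|r_i\|\le d_i$, the required bound follows at once.

Suppose that $\|r_i\|>d_i$. Then $r_0,\dots,r_i$ are nonzero and mutually orthogonal. By (5.13) and (3.2),
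$$\|r_{i,h}\|\le2\sqrt\kappa\,\|r_i\|\le2\kappa\|r_j\|,\qquad j\le i.$$
Expand $q=q_{i,h}-q_i$ as $q=\sum_{j<i}\alpha_jp_j$. Then $w_i=\sum_{j<i}\alpha_jr_j$, so $|\alpha_j|\,\|r_j\|\le\|w_i\|$.

By (3.2), $r_i$ is orthogonal to $w_i$, and $r_{i,h}$ is orthogonal to $q(A_h)b_h=w_i+\mathcal D(q)$. Testing the identity in (5.13) with $w_i$, we get
$$\begin{aligned}\gamma\|w_i\|^2&\le(r_{i,h},\mathcal D(q))+(\mathcal D(p_{i,h}),w_i)\\&\le\sum_{j<i}|\alpha_j|\,\|r_{i,h}\|\,d_j+d_i\|w_i\|\le2\kappa\|w_i\|\sum_{j\le i}d_j.\end{aligned}$$
This bounds $w_i$, and (5.13) then bounds $r_{i,h}-r_i$. □

**Theorem 5.1.** *Assume (A1)–(A4). There are $h_0>0$ and $C$, depending only on $\Omega,k,\gamma,l,\beta,f,y_z$, such that for all $h\le h_0$ and all $i\ge0$,*
$$\|u_h^{(i)}-u^{(i)}\|_{H^1(\Omega)}+\|u_h^{(i)}-u^{(i)}\|_{L^\infty(\Omega)}\le Ch^{l+3/2},\tag{5.14}$$
$$\|u_h^{(i)}-u^{(i)}\|_{L^2(\Omega)}+\|r_{i,h}-r_i\|_{L^2(\Omega)}\le Ch^{l+5/2},\tag{5.15}$$
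$$|\hat J_h(u_h^{(i)})-\hat J(u^{(i)})|\le Ch^{2l+3}.\tag{5.16}$$

**Proof.** Put $e_i=u_h^{(i)}-u^{(i)}$, $z_i=q_i(A)F$ and $\hat z_i=q_{i,h}(A)F$. By (5.11),
$$e_i=\mathcal D(q_{i,h})+w_i=E\hat z_i+S_h\mathcal R(q_{i,h})+w_i,\qquad w_i=S(\hat z_i-z_i).\tag{5.17}$$
We have $z_i=A^{-1}(F-p_i(A)F)$, $u^{(i)}=Sz_i$ and $r_i=Sp_i(A)F$. Lemmas 2.1 and 3.1 therefore give, for all $i$,
$$\|z_i\|_X+\|u^{(i)}\|_X\le C,\qquad\|r_i\|_X\le C_\theta\theta^i.\tag{5.18}$$
Let $i_h$ be the largest integer with $B^{i_h}\le h^{-1/2}$.

*The case $i\le i_h$.* Lemma 5.4 gives $\|w_i\|+\|r_{i,h}-r_i\|\le Ch^{l+5/2}$. In particular, $p_{i,h}(A)b=r_i-Aw_i$ is bounded in $L^2$. By (3.4), $\hat z_i=A^{-1}(F-p_{i,h}(A)F)$ is bounded in $X$. Also $[q_{i,h}]\le Ch^{-1/2}$ by (5.10). Lemmas 5.2 and 5.3 now give
$$\|E\hat z_i\|+\|S_h\mathcal R(q_{i,h})\|\le Ch^{l+5/2},\qquad\|E\hat z_i\|_Y+\|S_h\mathcal R(q_{i,h})\|_Y\le Ch^{l+3/2}.$$
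Lemma 2.2 with $\delta=h$ yields
$$\|\hat z_i-z_i\|\le C(h^{-2}\|w_i\|+h^m)\le Ch^{l+1/2}.$$
Then (2.2) with $\delta=h$ gives $\|w_i\|_Y\le Ch^{l+3/2}$. By (5.17), the estimates (5.14) and (5.15) hold.

*The case $i>i_h$.* Put $u_h^*=A_h^{-1}b_h$. For every $j$ we have $u^*-u^{(j)}=SA^{-1}p_j(A)F$, and the same identity holds for the discrete quantities. Since $S$ and $S_h$ are uniformly bounded from $L^2$ to $Y$, (3.3) gives
$$\|u^*-u^{(j)}\|_Y+\|u_h^*-u_h^{(j)}\|_Y+\|r_j\|+\|r_{j,h}\|\le C_\theta\theta^j.\tag{5.19}$$
Choose $\theta=B^{-(2l+5)}$, so that $\theta^{i_h}\le\theta^{-1}h^{l+5/2}$. Then
$$\|e_i-e_{i_h}\|_Y+\|r_{i,h}-r_i\|\le Ch^{l+5/2},$$
and (5.14)–(5.15) follow from the first case.

*The cost.* Let $i$ be arbitrary and put $v=f+u^{(i)}$. By (5.18) and Lemma 5.2,
$$\hat J_h(u^{(i)})-\hat J(u^{(i)})=(Ev,Sv-y_z)+\tfrac12\|Ev\|^2=O(h^{2l+3}).$$
Expanding $\hat J_h$ at $u_h^{(i)}$ and using (5.15), we obtain
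$$\hat J_h(u^{(i)})-\hat J_h(u_h^{(i)})=(r_{i,h},e_i)+\tfrac12(A_he_i,e_i)=(r_i,e_i)+O(h^{2l+5}).$$
Finally, $(r_i,w_i)=0$ by (3.2). Lemma 5.3, (5.10) and (5.18) with $\theta=1/B$ give
$$|(r_i,e_i)|=|(r_i,\mathcal D(q_{i,h}))|\le CB^ih^{2l+3}\|r_i\|_X\le Ch^{2l+3}.\qquad\square$$

Combining the theorem with (5.19) bounds the distance to the optimal control. For every $\theta\in(0,1)$,
$$\|u_h^{(i)}-u^*\|_Y\le Ch^{l+3/2}+C_\theta\theta^i,\qquad\|u_h^{(i)}-u^*\|\le Ch^{l+5/2}+C_\theta\theta^i.$$

The next theorem shows that the $H^1$ and $L^2$ orders cannot be raised.

**Theorem 5.2.** *Assume (A1)–(A4) and fix $i\ge1$. Suppose that on some side of $\Gamma$ the function $\partial_{\mathbf n}u^{(i)}$ is not a polynomial of degree at most $l$. Then there is $c_i>0$ such that, for all sufficiently small $h$,*
$$\|u_h^{(i)}-u^{(i)}\|_{H^1(\Omega)}\ge c_ih^{l+3/2},\qquad\|u_h^{(i)}-u^{(i)}\|_{L^2(\Omega)}\ge c_ih^{l+5/2}.$$

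**Proof.** We keep the notation of the preceding proof and take $h$ so small that $i\le i_h$. Put $z_{i,h}=q_{i,h}(A_h)F_h$, so that $u_h^{(i)}=S_hz_{i,h}$, and
$$\zeta=z_{i,h}-z_i=\mathcal R(q_{i,h})+\hat z_i-z_i.$$
Apply Lemma 5.3, and Lemma 2.2 with $\delta=h^{(l+5/2)/(m+2)}$. Since $m>l+\frac12$, we get
$$\|\zeta\|\le Ch^{(l+5/2)m/(m+2)}=o(h^{l+1/2}).$$
By the last assertion of Lemma 5.2, it suffices to prove the lower bounds for
$$e=S_h^\infty z_{i,h}-Sz_i=-N\zeta+\mathcal V(\phi-\sigma).$$
Here $\sigma=\partial_{\mathbf n}u^{(i)}$, and $\phi\in\Phi_h$ is the Galerkin flux of $z_{i,h}$ for the kernel $G$. Stability, (5.8) and (5.4) give
$$\|\phi-\sigma\|_{-1/2}\le C(\|\zeta\|+h^{l+3/2})=o(h^{l+1/2}).$$

Let $t$ be arclength on the given side, and let $s$ be the inward normal coordinate. Inside the side, $\sigma$ is locally in $H^{l+1}$. By hypothesis there is a smooth $\vartheta$ with $\int\vartheta\sigma^{(l+1)}dt\ne0$, supported in the interior of a compact subinterval $\Gamma_0$ of the open side.

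For $x\in\Gamma_0$, the kernel $\partial_{\mathbf n_x}G(x-\xi)$ vanishes when $\xi$ lies on the same side, and it is smooth for $\xi$ away from $\Gamma_0$. The jump relation and the boundedness of $N:L^2\to H^2$ therefore give
$$\partial_{\mathbf n}e=\tfrac12(\phi-\sigma)+U\ \text{ on }\Gamma_0,\qquad\|U\|_{H^{1/2}(\Gamma_0)}=o(h^{l+1/2}).\tag{5.20}$$

Choose $\varphi_0\in C_c^\infty(0,1)$ with integral one, and a smooth function $\chi$ that equals one near $0$ and vanishes on $[1,\infty)$. Write $K=[t_K,t_K+h_K]$ for the elements of the side, and set
$$\vartheta_h(t)=\sum_K\vartheta(t_K)\varphi_0\Big(\frac{t-t_K}{h_K}\Big),\qquad\varphi(t,s)=h^{l+1}\vartheta_h^{(l+1)}(t)\chi(s/h)\quad(s\ge0).$$
Extend $\varphi$ by zero to the rest of $\Omega$. Then $\vartheta_h\to\vartheta$ weakly in $L^2(\Gamma_0)$, the trace of $\varphi$ is orthogonal to $\Phi_h$, and $\partial_{\mathbf n}\varphi=0$ on $\Gamma$. Since $h_K\simeq h$ on $\Gamma_0$,
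$$\|\varphi\|_{L^2(\Gamma)}\le C,\qquad\|\varphi\|_{H^j(\Omega)}\le Ch^{1/2-j}\quad(j=0,1,2).$$
As $\varphi$ has mean zero on every element,
$$|\langle U,\varphi\rangle|\le Ch^{1/2}\|U\|_{H^{1/2}(\Gamma_0)}=o(h^{l+1}).$$
Also $(\zeta,\varphi)=o(h^{l+1})$. Green's formula, $Le=\zeta$ and (5.20) now give
$$(e,L\varphi)=(\zeta,\varphi)-\langle\partial_{\mathbf n}e,\varphi\rangle=\tfrac12(-h)^{l+1}\int\vartheta\sigma^{(l+1)}dt+o(h^{l+1}).$$
The left side is bounded in modulus by $Ch^{-3/2}\|e\|$. After one integration by parts, it is also bounded by $Ch^{-1/2}\|e\|_{H^1}$. Both lower bounds follow. □

The hypothesis of Theorem 5.2 can be met for every $l$ and every polygon satisfying (A2). Take $f=0$ and $y_z=Lw$, where $w\in C^\infty(\overline\Omega)$ vanishes on $\Gamma$ and has a nonpolynomial normal derivative on one side. Then $b=w$, and $u^{(1)}$ is a positive multiple of $w$.

## 6. An example

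We apply the theorems to the test problem of [10, Section 6]; no new computations are reported. Here $\Omega=(0,1)^2$, $k=\gamma=1$, $l=0$, and
$$f=(1-2\pi^2)Z_1-Z_2,\qquad y_z=(1-8\pi^2)Z_2+Z_1,\qquad Z_j=\sin j\pi x_1\,\sin j\pi x_2.$$
Assumption (A1) holds. Since $\omega=\pi/2$, (A3) permits $\beta=1$, that is, the uniform meshes used in [10].

To verify (A2), write $G=-\frac14Y_0(|x|)+\alpha J_0(|x|)$ in terms of Bessel functions. Here $\alpha=(\gamma_E-\ln2)/(2\pi)>-0.02$, and $\gamma_E$ is Euler's constant. The concentric disc of radius $R=3/4$ contains $\overline\Omega$, and the Dirichlet Green function of $-L$ on this disc is a positive definite kernel. By Graf's addition theorem, $G(x-x')$ is the sum of this Green function and, in polar coordinates, the kernel
$$\sum_{\nu\in\mathbb Z}\Big(\alpha-\frac{Y_{|\nu|}(R)}{4J_{|\nu|}(R)}\Big)J_{|\nu|}(r)J_{|\nu|}(r')\cos\nu(\phi-\phi').$$
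We have $0<J_\nu(R)\le1$ and $Y_\nu(R)<-0.1$ for all integers $\nu\ge0$. The second bound follows from $Y_0(R)\approx-0.14$, $Y_1(R)\approx-1.04$ and the three-term recurrence. So all coefficients in the sum are positive, and $V$ is positive definite.

A direct calculation gives $b=AZ_2$. Since $Z_2$ is an eigenfunction of $A$, Algorithm 1 terminates after one step with $u^{(1)}=u^*=Z_2$. Its later coefficients are undefined, so an analysis that compares the coefficients of the two recurrences stops there. Theorem 5.1 still applies. Under (A4) and with $n\ge\ln(1/h)$, it gives, for small $h$,
$$\sup_{i\ge1}\|u_h^{(i)}-u^*\|_{H^1(\Omega)}\le Ch^{3/2},\qquad\sup_{i\ge1}\|u_h^{(i)}-u^*\|_{L^2(\Omega)}\le Ch^{5/2}.$$
The flux $\partial_{\mathbf n}Z_2$ is not constant on any side. By Theorem 5.2, both orders are exact for each fixed $i\ge1$.

## 7. Conclusions

Under (A1)–(A4), the one-step estimate of [10] has been replaced by estimates for the entire iteration.

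(1) The CGM+MRBEM follows the continuous CGM with order $l+3/2$ in $H^1$ and $L^\infty$, order $l+5/2$ in $L^2$, and order $2l+3$ in the cost. The constants are independent of the iteration number. Corner singularities, truncation of the reciprocity series and early termination are all covered.

(2) The $H^1$ and $L^2$ orders are best possible. We make no such claim for the other two orders. Quadrature errors, and the dependence of the constants on $k$ and $\gamma$, are not analyzed here.

## References

[1] E.L. Allgower, K. Böhmer, F.A. Potra, W.C. Rheinboldt, A mesh-independence principle for operator equations and their discretizations, SIAM J. Numer. Anal. 23 (1986) 160–169.

[2] C. Băcuţă, V. Nistor, L.T. Zikatanov, Improving the rate of convergence of 'high order finite elements' on polygons and domains with cusps, Numer. Math. 100 (2005) 165–184.

[3] J.-F. Carpraux, S.K. Godunov, S.V. Kuznetsov, Condition number of the Krylov bases and subspaces, Linear Algebra Appl. 248 (1996) 137–160.

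[4] G. Finocchio, T. Krivobokova, An extended latent factor framework for ill-posed linear regression, arXiv:2307.08377, 2023.

[5] R. Herzog, E. Sachs, Superlinear convergence of Krylov subspace methods for self-adjoint problems in Hilbert space, SIAM J. Numer. Anal. 53 (2015) 1304–1324.

[6] M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, Comput. Optim. Appl. 30 (2005) 45–61.

[7] G.C. Hsiao, W.L. Wendland, The Aubin–Nitsche lemma for integral equations, J. Integral Equations 3 (1981) 299–315.

[8] J. Karátson, Mesh independent superlinear convergence estimates of the conjugate gradient method for some equivalent self-adjoint operators, Appl. Math. 50 (2005) 277–290.

[9] V.A. Kondrat'ev, Boundary value problems for elliptic equations in domains with conical or angular points, Trans. Moscow Math. Soc. 16 (1967) 227–313.

[10] B. Li, S. Liu, Conjugate gradient-boundary element solution for distributed elliptic optimal control problems, J. Math. Anal. Appl. 335 (2007) 1219–1237.

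[11] J. Liesen, Z. Strakoš, Krylov Subspace Methods: Principles and Analysis, Oxford University Press, Oxford, 2013.

[12] W. McLean, Strongly Elliptic Systems and Boundary Integral Equations, Cambridge University Press, Cambridge, 2000.

[13] G. Of, T.X. Phan, O. Steinbach, Boundary element methods for Dirichlet boundary control problems, Math. Methods Appl. Sci. 33 (2010) 2187–2205.

[14] S.A. Sauter, C. Schwab, Boundary Element Methods, Springer, Berlin, 2011.

[15] R. Winther, Some superlinear convergence results for the conjugate gradient method, SIAM J. Numer. Anal. 17 (1980) 14–17.

[16] Y. Yan, I.H. Sloan, Mesh grading for integral equations of the first kind with logarithmic kernel, SIAM J. Numer. Anal. 26 (1989) 574–587.
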